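# Quasi-equilibrium problems solvable under all constraints: a dimension threshold and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quasi-equilibrium problems with continuous data on compact convex sets $X$ and $Y$ of positive finite dimension, where the constraint on $y\in Y$ depends only on $x\in X$. We ask which functions give a solvable problem for every choice of the constraint maps. They are the diagonally quasiconvex functions if and only if $\dim Y\le\dim X$. If $2\le\dim X<\dim Y$ and the sets are rational polytopes, no algorithm recognizes them, even among polynomials. As applications, we determine in which dimensions the best constant in the associated quasi-minimax inequality is computable, and we obtain an undecidability theorem for bilevel problems with a piecewise linear multiobjective lower level.

**Keywords** Quasi-equilibrium problem · Diagonal quasiconvexity · Quasi-minimax inequality · Bilevel problem · Topological degree · Word problem

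## 1 Introduction

Let $X$ and $Y$ be compact convex sets of finite dimensions $k\ge1$ and $n\ge1$, and let $g:X\times Y\times Y\to\mathbb R$ be continuous. Call a pair of multivalued maps $A:X\times Y\multimap X$, $T:X\multimap Y$ *admissible* if both have nonempty compact convex values, $A$ is upper semicontinuous and $T$ is continuous. Call $(x,y)$ *feasible* if $x\in A(x,y)$ and $y\in T(x)$. We consider the following problem:

(QEP) Find a feasible $(\bar x,\bar y)$ such that $g(\bar x,\bar y,v)\ge0$ for all $v\in T(\bar x)$.

Lin and Hsu [12] studied systems of vector problems of this form. In our setting, their Theorem 3.1 solves (QEP) for every admissible pair, provided that $g(x,y,y)\ge0$ and $g$ is quasiconcave in $y$ and quasiconvex in $v$. We say that $g$ is *universally solvable* if (QEP) has a solution for every admissible pair.

It is known that a weaker hypothesis suffices, namely the diagonal quasiconvexity of Zhou and Chen [16]. This follows from the theorem of Shafer and Sonnenschein [14]. For vector versions and other sufficient conditions, see [5, 6, 9] and the references therein. John [11] proved a converse result for Minty variational inequalities on fixed sets.

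In [12], however, $T$ does not depend on $y$. The point $y$ influences its own constraint set only through the $k$ coordinates of $x$. This suggests our question: *which functions are universally solvable, and how does the answer depend on $k$?* To measure solvability, put

$$V(g)=\inf_{(A,T)\text{ admissible}}\ \max_{(x,y)\text{ feasible}}\ \min_{v\in T(x)}g(x,y,v).$$

Then $g$ is universally solvable if and only if $V(g)\ge0$. We prove the following results. In (3)–(5), $X$ and $Y$ are fixed rational polytopes and the data are rational.

1. If $n\le k$, universal solvability is equivalent to diagonal quasiconvexity, and $V(g)$ has an explicit formula (Theorem 3.1).
2. If $n>k$, there are universally solvable functions that are not diagonally quasiconvex (Corollary 3.2).
3. If $2\le k<n$, no algorithm distinguishes polynomials with $V(g)\ge0$ from polynomials with $V(g)\le-1$. The universally solvable polynomials are not even recursively enumerable (Theorem 3.3).
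4. $V(g)$ is computable to any precision for polynomial $g$ if and only if $n\le k$ or $k=1$ (Corollary 4.1).
5. If $2\le k<n$, it is undecidable whether a bilevel problem with a given piecewise linear vector objective at the lower level is feasible for every admissible pair (Theorem 5.2).

Result (1) is elementary, and its sufficiency part is known. The main result is (3). It shows that for $2\le k<n$ no effective list of checkable sufficient conditions, such as notions of generalized convexity, covers all universally solvable functions.

The closest undecidability result known to us is that of Franek and Krčál [8] on robust zeros of systems of equations, which rests on [4]. The idea of encoding a topological extension problem in a solvability question comes from these papers. Their obstruction lies in the homotopy groups of spheres, and their problem is decidable for an even number of equations. Ours lies in a fundamental group, is carried by the constraint map $T$, and is present for every $k\ge2$ as soon as $n=k+1$.

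## 2 Preliminaries

We regard $X$ as a subset of $\mathbb R^k$ with nonempty interior. We write $|\cdot|$ for the $\ell^1$ norm and $\mathbb B$ for the closed unit ball of $\mathbb R^k$. Brouwer degrees are taken at $0$, and a degree on a closed ball means the degree on its interior; see [7]. Given $g$ and $T$, put

$$H(x)=\{y\in T(x)\mid g(x,y,v)\ge0\ \text{ for all } v\in T(x)\}.$$

The graph of $H$ is compact. The feasible set is compact, and it is nonempty by Kakutani's theorem.

**Definition 2.1** For $m\ge0$, let

$$q_m(g)=\min\Big\{\max_{0\le j\le m}g(x,y,v_j)\ \Big|\ x\in X,\ v_j\in Y,\ y\in\mathrm{co}\{v_0,\dots,v_m\}\Big\}.$$

These numbers are nonincreasing in $m$, and constant for $m\ge n$ by Carathéodory's theorem. We call $g$ *diagonally quasiconvex* if $q_n(g)\ge0$.

**Theorem 2.1** [14] *Let $W$ be a nonempty compact convex set in a Euclidean space. Let $S:W\multimap W$ be continuous with nonempty compact convex values. Let $P:W\multimap W$ have an open graph and satisfy $w\notin\mathrm{co}\,P(w)$ for all $w$. Then some $w\in S(w)$ satisfies $P(w)\cap S(w)=\emptyset$.*

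**Theorem 2.2** [2, 13] *There is a finite simplicial complex $\Sigma$ for which the set of null-homotopic closed edge paths is recursively enumerable but not decidable.*

One takes a triangulated presentation complex of a finitely presented group with unsolvable word problem.

We also use Tarski's algorithm for first-order sentences over the reals [15], and the following consequence of Borsuk's homotopy extension theorem [10]: a null-homotopic map from a closed subset of $X$ to a finite simplicial complex extends to $X$.

**Lemma 2.1** *If (QEP) has no solution for $(A,T)$, there is a continuous $\alpha:X\times Y\to\mathrm{int}\,X$ such that $\alpha(x,y)\ne x$ whenever $y\in H(x)$.*

*Proof* The graph of $A$ and the set $\{(x,y,x)\mid y\in H(x)\}$ are disjoint and compact. By Cellina's approximation theorem [1], there are continuous maps $X\times Y\to X$ whose graphs lie in any given neighborhood of the graph of $A$. Take one whose graph misses the second set, and contract it slightly toward an interior point of $X$. □

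The next lemma transfers a nonzero degree from one variable to another.

**Lemma 2.2** *Let $E\subset\mathbb R^k$ be bounded and open, let $\rho>0$, and let $\Phi:\overline E\times2\rho\mathbb B\to\mathbb R^k$ be continuous. Suppose that*

1. *$\Phi$ has no zero on $\partial E\times2\rho\mathbb B$;*
2. *$|w-w'|<\rho$ whenever $\Phi(x,w)=\Phi(x,w')=0$;*
3. *$\deg(\Phi(\cdot,0),E)\ne0$.*

*Then $\Phi$ has a zero $(x_1,w_1)$ such that $|w_1|<\rho$ and $\deg(\Phi(x_1,\cdot),w_1+\rho\mathbb B)\ne0$.*

*Proof* For $x\in\overline E$, let $h_x$ be a zero of $\Phi(x,\cdot)$, or $0$ if there is none. By (2) and compactness, $|w-h_x|<\rho$ for all zeros $(x',w)$ with $x'$ near $x$. A smooth partition of unity gives a smooth map $h$, defined near $\overline E$, with $|w-h(x)|<\rho$ at every zero $(x,w)$ of $\Phi$. After subtracting a small regular value, we may assume that $0$ is a regular value of $h$.

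Consider
$$\Psi_t(x,w)=\big(\Phi(x,w),\,(1-t)w+th(x)\big),\qquad 0\le t\le1.$$
At a zero we have $x\in E$ and $|w|=t|w-h(x)|<\rho$. So the degree of $\Psi_t$ on $E\times\mathrm{int}(2\rho\mathbb B)$ is defined and constant. At $t=0$ it equals $\deg(\Phi(\cdot,0),E)$.

The zeros of $\Psi_1$ lie over finitely many zeros $x_1$ of $h$. Near each of them, deform $\Phi(x,w)$ to $\Phi(x_1,w)$. The product formula shows that $x_1$ contributes $\pm\deg(\Phi(x_1,\cdot),2\rho\mathbb B)$. Choose $x_1$ with a nonzero contribution, and a zero $w_1$ of $\Phi(x_1,\cdot)$. Then $|w_1|=|w_1-h(x_1)|<\rho$, and the conclusion follows from (2) by excision. □

## 3 Existence results for quasi-equilibrium problems under all constraints

**Theorem 3.1** *For every continuous $g$, we have $q_n(g)\le V(g)\le q_k(g)$. In particular, if $n\le k$, then $V(g)=q_n(g)$, and $g$ is universally solvable if and only if it is diagonally quasiconvex.*

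*Proof* For the first inequality, subtract a constant so that $q_n(g)=0$. Suppose that some admissible pair has no solution, and take $\alpha$ from Lemma 2.1. Apply Theorem 2.1 on $X\times Y$ with
$$S(x,y)=\{\alpha(x,y)\}\times T(x),\qquad P(x,y)=X\times\{v\mid g(x,y,v)<0\}.$$
It gives $x=\alpha(x,y)$ and $y\in H(x)$, a contradiction.

For the second, let $r>q_k(g)$. There are $x_0\in\mathrm{int}\,X$, a simplex $\Delta=\mathrm{co}\{v_0,\dots,v_m\}\subset Y$ of dimension $m\le k$, and a point $y^*$ in its relative interior such that $g(x_0,y^*,v_j)<r$ for all $j$. Every $y\in\Delta$ can be written uniquely as
$$y=y^*+\sum_j\xi_j(y)(v_j-y^*),\qquad \min_j\xi_j(y)=0,$$
and the $\xi_j$ are continuous. Choose $\varepsilon>0$ such that $g(x,y,v_j)<r$ for all $j$ whenever $|x-x_0|<\varepsilon$ and $\max_i\xi_i(y)<\varepsilon$.

Since $m\le k$, there is an affine map $\alpha:Y\to X$ that is injective on $\Delta$ and satisfies $|\alpha-x_0|<\varepsilon$. By Tietze's theorem, there are continuous $\tau_j:X\to[0,1]$ with $\tau_j(\alpha(y))=(1-\xi_j(y)/\varepsilon)_+$ for $y\in\Delta$. Put
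$$A(x,y)=\{\alpha(y)\},\qquad T(x)=\mathrm{co}\{y^*+\tau_j(x)(v_j-y^*)\mid 0\le j\le m\}.$$

Let $(x,y)$ be feasible. If $\xi_i(y)\ge\varepsilon$, then $\tau_i(x)=0$, so $\xi_i$ vanishes on $T(x)$. This is impossible because $y\in T(x)$. Hence all $\xi_i(y)<\varepsilon$. For an index $j$ with $\xi_j(y)=0$, we have $v_j\in T(x)$ and $g(x,y,v_j)<r$. Thus $V(g)\le r$. □

This also covers the four vector problems of [12] with a single index. Let $G$ be a multivalued map from $X\times Y\times Y$ to a topological vector space, and let $C(x)$ be a convex cone in that space for each $x$.

**Corollary 3.1** *Let $n\le k$. Suppose that the set $\mathcal R$ of triples $(x,y,v)$ satisfying a fixed one of the relations*
$$G\subseteq C(x),\qquad G\cap C(x)\ne\emptyset,\qquad G\cap-\mathrm{int}\,C(x)=\emptyset,\qquad G\not\subseteq-\mathrm{int}\,C(x)$$
*is nonempty and closed. Then the corresponding vector problem is solvable for every admissible pair if and only if, for all $x$ and all $y\in\mathrm{co}\{v_0,\dots,v_n\}$, some $(x,y,v_j)$ belongs to $\mathcal R$.*

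*Proof* Apply Theorem 3.1 to $g=-\mathrm{dist}(\cdot,\mathcal R)$. □

For the rest of this section, let $n>k$. After an affine change of coordinates, $Y$ lies in the hyperplane $\sum_{j=0}^ny_j=1$ of $\mathbb R^{n+1}$ and contains the unit vectors $u_0,\dots,u_n$. The change can be taken rational if $Y$ is a rational polytope. Let $c$ be the barycenter of the $u_j$, and put

$$\delta=\frac1{100n^2},\qquad \mu=\frac{\delta}{2\,\mathrm{diam}\,Y},\qquad R=\{y\in Y\mid y_j\ge4\delta\text{ for all }j\},$$

$$O_j=\Big\{y\in Y\ \Big|\ y_j<\frac1{n+1}+\mu\delta\Big\},\qquad B_j=\{v\in Y\mid |v-u_j|<\delta\}.$$

For $z\in\mathbb R^k$ and $t\in\mathbb R$, define

$$Jz=\sum_{i=1}^kz_i(u_i-u_n),\qquad p(t,z)=tu_0+\frac{1-t}{n}\sum_{j=1}^nu_j+Jz,\qquad \pi y=\Big(y_i-\frac{1-y_0}{n}\Big)_{i=1}^k.$$

The map $\pi$ is affine and $1$-Lipschitz, and it satisfies $\pi c=0$, $\pi p(t,z)=z$ and $\pi(y+Jz)=\pi y+z$. Each coordinate of $Jz$ has absolute value at most $|z|$. The following facts are checked directly.

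(F1) For $5\delta\le t\le2/3$, the disc $p(t,2\delta\mathbb B)$ lies in the relative interior of $R$.

(F2) The closed $\delta$-neighborhood of this disc in $Y$ lies in $O_0$ if $t\le6\delta$, and in $O_1\cap\dots\cap O_n$ if $t\ge1/2$.

**Lemma 3.1** *If a compact convex set $K\subset Y$ has distance at most $4\delta$ from every $u_j$, then $R\subset K$.*

*Proof* Up to a positive factor and an additive constant, a nonconstant affine function on the hyperplane has the form $\sum l_jy_j$ with $\min l_j=0$ and $\max l_j=1$. It is at most $1-4\delta$ on $R$, and its maximum on $K$ is at least $1-4\delta$. So no point of $R$ can be strictly separated from $K$. □

In the next theorem, $g$ is negative only near the set $x=a(\pi y)$. The theorem says that a pair without solutions must block a whole prescribed part of this set.

**Theorem 3.2** *Let $n>k$, let $a:\pi(Y)\to X$ be continuous, and let $\varepsilon>0$ and $0<2\rho\le\mu\delta$. Suppose that*

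1. *$|a(z)-a(z')|>2\varepsilon$ whenever $\rho\le|z-z'|\le4\rho$;*
2. *if $g(x,y,v)<0$, then $|x-a(\pi y)|<\varepsilon$ and $(y,v)\in O_j\times B_j$ for some $j$;*
3. *for each $j=0,\dots,n$ there is $t_j\in[5\delta,2/3]$ such that $g(x,y,v)\ge0$ whenever $y\in p(t_j,2\delta\mathbb B)$ and $v\notin B_j$.*

*If (QEP) has no solution for the admissible pair $(A,T)$, then for all $z\in\delta\mathbb B$ and $t\in\mathbb R$,*
$$R\subset T(a(z))\qquad\text{and}\qquad p(t,z+\rho\mathbb B)\not\subset H(a(z)).$$

*Proof* Take $\alpha$ from Lemma 2.1 and put $F(x,y)=x-\alpha(x,y)$. Then $F$ has no zero on $\partial X\times Y$ or on the graph of $H$. By (2),

$$y\in T(x),\ F(x,y)=0\quad\Longrightarrow\quad|x-a(\pi y)|<\varepsilon.\tag{3.1}$$

Let $d_j(x)=\mathrm{dist}(u_j,T(x))$ and $d=\max_jd_j$. These functions are continuous. By Lemma 3.1, $R\subset T(x)$ whenever $d(x)\le4\delta$.

*Step 1: a selection.* We claim that $T$ has a continuous selection $s^0$ such that

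$$s^0_j(x)\ge\frac1n-2\delta\quad\text{whenever }d_j(x)<\delta\text{ and }d(x)\ge2\delta.\tag{3.2}$$

The requirement is convex, so by a partition of unity it suffices to meet it near each point $x_0$. Let $I=\{j\mid d_j(x_0)\le\delta\}$. If $I$ is empty or contains all indices, the requirement is void near $x_0$, and any continuous selection will do. Otherwise $|I|\le n$. For each $j\in I$, choose a point of $T(x_0)$ within $\delta$ of $u_j$, and let $y$ be the mean of these points. Then $y_j\ge1/n-\delta$ for $j\in I$. The Euclidean projection of $y$ onto $T(x)$ satisfies (3.2) near $x_0$. This proves the claim.

Choose a continuous $\omega:X\to[\mu,1]$ equal to $\mu$ where $d\le3\delta$ and to $1$ where $d\ge4\delta$. Then $s=c+\omega(s^0-c)$ is a continuous selection of $T$. Since $1/n-1/(n+1)\ge50\delta$, (3.2) gives
$$s_j(x)\ge\frac1{n+1}+48\mu\delta\quad\text{whenever }d_j(x)<\delta\text{ and }d(x)\ge2\delta.$$
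Together with (2), this yields the following.

- If $d(x)\ge3\delta$, then $s(x)\in H(x)$.
- If $d(x)\le3\delta$, then $|s(x)-c|\le\delta/2$ and $s(x)+2\rho J\mathbb B\subset R\subset T(x)$.
- If $d(x)=3\delta$, then $s(x)+2\rho J\mathbb B\subset H(x)$.

*Step 2: one nonzero degree.* Let $E=\{x\in\mathrm{int}\,X\mid d(x)<3\delta\}$. On $\overline E\times2\rho\mathbb B$, define $\Phi(x,w)=F(x,s(x)+Jw)$. We check the hypotheses of Lemma 2.2.

The first holds because a point of $\partial E$ lies in $\partial X$ or satisfies $d=3\delta$. The second follows from (3.1) and (1). For the third, $x\mapsto F(x,s(x))$ has degree $1$ on $\mathrm{int}\,X$, since $\alpha$ takes values in $\mathrm{int}\,X$, and all its zeros lie in $E$.

Let $(x_1,w_1)$ be given by the lemma, and put $y^1=s(x_1)+Jw_1$. Then $|\pi y^1|\le\delta/2+\rho\le\delta$, and $|x_1-a(\pi y^1)|<\varepsilon$ by (3.1).

*Step 3: propagation.* Consider the pairs $(x,y)$ such that $|x-a(\pi y)|<\varepsilon$ and $y+\rho J\mathbb B\subset T(x)$. For such a pair, (3.1) and (1) show that $w\mapsto F(x,y+Jw)$ has no zero on $|w|=\rho$. Its degree $\nu$ on $\rho\mathbb B$ is a locally constant function of the pair. For fixed $x$ and $z=\pi y$, the eligible points $y$ form a convex set. Hence $\nu$ depends only on $(x,z)$. By Step 2, $\nu(x_1,\pi y^1)\ne0$.

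The set
$$\mathcal N=\{(x,z)\in X\times\delta\mathbb B\mid|x-a(z)|<\varepsilon\}$$
is connected, because its fiber over each $z$ is convex and contains $a(z)$. Let $\mathcal N_0$ be its relatively open subset on which $d(x)<4\delta$. By (F1), $\nu$ is defined and locally constant on $\mathcal N_0$: use $y=p(t_0,z)$. Therefore
$$\mathcal N_1=\{(x,z)\in\mathcal N_0\mid\nu(x,z)\ne0\}$$
is nonempty, and is both open and closed in $\mathcal N_0$.

Let $(x,z)\in\mathcal N_1$. For each $j$, the disc $p(t_j,z+\rho\mathbb B)\subset T(x)$ contains a zero of $F(x,\cdot)$, hence a point outside $H(x)$. By (3), $T(x)$ meets $B_j$. Thus $d<\delta$ on $\mathcal N_1$, and the closure of $\mathcal N_1$ in $\mathcal N$ lies in $\mathcal N_0$. By connectedness, $\mathcal N_1=\mathcal N$.

In particular, $R\subset T(a(z))$ and $\nu(a(z),z)\ne0$ for every $z\in\delta\mathbb B$. So every disc $p(t,z+\rho\mathbb B)$ contained in $T(a(z))$ contains a zero of $F(a(z),\cdot)$, and cannot lie in $H(a(z))$. □

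**Corollary 3.2** *If $n>k$, there is a continuous function $g$ with $g(x,y,y)=0$ that is universally solvable and is not diagonally quasiconvex.*

*Proof* Take $a$ affine and injective, and choose $\rho,\varepsilon$ satisfying (1) and $0<2\rho\le\mu\delta$. Let $\mathcal P_0$ be the relatively open set of triples such that $|x-a(\pi y)|<\varepsilon$, $(y,v)\in\bigcup_jO_j\times B_j$ and $y\notin p(5\delta,2\delta\mathbb B)$. Let $-g$ be the distance to the complement of $\mathcal P_0$ in $X\times Y\times Y$.

Theorem 3.2 applies with all $t_j=5\delta$. Its two conclusions are incompatible, because $R\subset T(x)$ implies $p(5\delta,2\delta\mathbb B)\subset H(x)$. Hence $g$ is universally solvable. On the other hand, $g(a(0),c,u_j)<0$ for every $j$, and $c\in\mathrm{co}\{u_0,\dots,u_n\}$. □

For $k\ge2$, the map $a$ can be a covering with many sheets. Theorem 3.2 then imposes many conditions on the same set $T(x)$. We use these conditions to make $T$ describe a disc in a simplicial complex.

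**Theorem 3.3** *Let $X,Y$ be rational polytopes with $2\le k<n$, and let $\Sigma$ be a finite simplicial complex. From a closed edge path $\gamma$ in $\Sigma$, one can compute a polynomial $g_\gamma$ with rational coefficients and $g_\gamma(x,y,y)=0$ such that*

- *$V(g_\gamma)\ge0$ if $\gamma$ is not null-homotopic;*
- *$V(g_\gamma)\le-1$ if $\gamma$ is null-homotopic.*

*Consequently, no algorithm distinguishes these two alternatives for $V(g)$, and the set of universally solvable rational polynomials is not recursively enumerable.*

*Proof* We may assume that $\Sigma$ has vertices $1,\dots,N$ with $N\ge3$. We identify $\Sigma$ with the set of probability vectors in $\mathbb R^N$ whose support spans a simplex. All constants below are rational and are subject to first-order conditions, so they can be found by search using Tarski's algorithm. Let $e_1$ be the first unit vector of $\mathbb R^k$.

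*Step 1: marked points.* For small $\eta>0$ with $(N+1)\eta\le\delta$, put
$$\sigma_i^\pm=(i\pm\tfrac13)\eta,\qquad b_i^\pm=p\big(1-\tfrac\delta4-(\sigma_i^\pm)^2,\ \sigma_i^\pm e_1\big),\qquad1\le i\le N.$$
The points $b_i^\pm$ and $u_1,\dots,u_n$ are called *marked*. Consider the affine function
$$\Lambda_i(y)=y_0-1+\tfrac\delta4+(\sigma_i^++\sigma_i^-)(\pi y)_1-\sigma_i^+\sigma_i^-.$$
At the point $p(1-\delta/4-\sigma^2,\sigma e_1)$ its value is $-(\sigma-\sigma_i^+)(\sigma-\sigma_i^-)$. So it vanishes at $b_i^\pm$ and is negative at $b_l^\pm$ for $l\ne i$. Fix $\eta$ so small that every $b_i^\pm$ lies in $B_0$ and every $\Lambda_i$ is negative at $c,u_1,\dots,u_n$.

Let $P_i^+$ be the convex hull of $c$ and all marked points except $b_i^+$. Define $P_i^-$ likewise. Each of these polytopes meets $\{\Lambda_i=0\}$ in a single marked point. Hence neither contains the midpoint $m_i$ of $b_i^+$ and $b_i^-$. For small $\kappa>0$, the point
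$$(1-\kappa)m_i+\kappa\,p(\tfrac12,i\eta e_1)=p(\tau_i,i\eta e_1)$$
also lies outside $P_i^+\cup P_i^-$, and $\tau_i>3/4$.

For $0<\beta<\eta/6$ and a marked point $b$, put
$$U(b)=\{v\in Y\mid|v-b|<\beta\},\qquad D_i=p(\tau_i,\,i\eta e_1+2\beta\mathbb B).$$
The point $p(\frac12,i\eta e_1)$ is in the relative interior of $R$. We can therefore fix $\beta$ so small that $U(b_i^\pm)\subset B_0$, that $D_i$ misses $P_i^+\cup P_i^-$, and that

$$D_i\subset\mathrm{co}(R\cup\{v^+,v^-\})\quad\text{for all }v^\pm\in U(b_i^\pm).\tag{3.3}$$

*Step 2: the map $a$ and the tests.* Cover a triangulated planar annulus piecewise linearly by a sufficiently wide strip, with deck translation $\eta e_1$. Take the product with the identity in the other $k-2$ coordinates, and follow it by a homothety into $X$. This gives a rational piecewise linear map $a:\pi(Y)\to X$ such that
$$a(z)=a(z')\iff z-z'\in\mathbb Z\eta e_1.$$

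Let $Q$ be the square $\beta\mathbb B\cap(\mathbb R^2\times\{0\})$, and let $\partial Q$ be its boundary polygon. Parametrize $\gamma$ as a rational piecewise linear map $\partial Q\to\Sigma$ with values in the edges. Put $\Gamma_i=\{z\in\partial Q\mid\gamma_i(z)\ge1/2\}$. These sets cover $\partial Q$.

A *test* is a pair $(D,\Theta)$, where $D\subset Y$ is compact and $\Theta$ is a set of marked points. We use the following tests, with $\rho$ to be fixed shortly.

| | $D$ | $\Theta$ | one test for each |
|---|---|---|---|
| (T1) | $p(t,2\delta\mathbb B)$ | $\{u_j\}$ | $j=1,\dots,n$ |
| (T2) | $p(t,2\delta\mathbb B)$ | $\{b_1^+,\dots,b_N^+\}$ | (a single test) |
| (T3) | $p(t,2\delta\mathbb B)$ | $\{b_i^-\mid i\in I\}$ | nonempty $I$ not spanning a simplex |
| (T4) | $p(t,\Gamma_i+\rho\mathbb B)$ | $\{b_i^+\}$ | $i$ with $\Gamma_i\ne\emptyset$ |
| (T5) | $D_i$ | $\emptyset$ | $i=1,\dots,N$ |

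Each test in (T1)–(T4) has its own level $t$. These levels are distinct, and lie in $[1/2,2/3]$ for (T1) and in $[5\delta,6\delta]$ for (T2)–(T4).

Let $\mathrm{pr}$ be projection to the first two coordinates followed by radial projection to $\partial Q$. Fix $\rho>0$ so small that:

- $2\rho\le\mu\beta$;
- $\rho$ is less than every gap between the levels $t$, and less than every $\mathrm{dist}(D_i,P_i^\pm)$;
- $\gamma_i\circ\mathrm{pr}\ge1/3$ on $\Gamma_i+2\rho\mathbb B$ for each $i$.

Since $4\rho<\eta$, compactness gives an $\varepsilon>0$ satisfying condition (1) of Theorem 3.2.

Let $\mathcal P$ be the set of triples $(x,y,v)$ such that

- $|x-a(\pi y)|<\varepsilon$ and $(y,v)\in\bigcup_jO_j\times B_j$; and
- for each test $(D,\Theta)$, either $y\notin D$ or $v\in\bigcup_{b\in\Theta}U(b)$.

Let $\mathcal G$ be the set of triples $(a(\pi y),y,b)$, with $y\in Y$ and $b$ marked, such that either

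- $\mathrm{dist}(y,D)\le\rho$ and $b\in\Theta$ for some test $(D,\Theta)$; or
- $\mathrm{dist}(y,D)\ge\rho$ for every test, and for some $j$ we have $y_j\le1/(n+1)$ and $b\in B_j$.

The set $\mathcal P$ is relatively open, $\mathcal G$ is compact, and both are described by rational piecewise linear inequalities. By (F2) and the separation of the levels,

$$(x,y,b)\in\mathcal G,\ v\in U(b)\quad\Longrightarrow\quad(x,y,v)\in\mathcal P.\tag{3.4}$$

*Step 3: if $g$ is continuous and nonnegative off $\mathcal P$, and some admissible pair has no solution, then $\gamma$ is null-homotopic.*

Theorem 3.2 applies; its condition (3) is provided by (T1) and (T2). Thus $R\subset T(a(z))$ for $z\in\delta\mathbb B$. Moreover, for each test $(D,\Theta)$ and each $z\in\delta\mathbb B$,

$$p(t,z+\rho\mathbb B)\subset D\cap T(a(z))\quad\Longrightarrow\quad T(a(z))\text{ meets }U(b)\text{ for some }b\in\Theta.\tag{3.5}$$

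Indeed, otherwise this disc would lie in $H(a(z))$.

Put $\Omega_i^\pm=\{z\in Q\mid T(a(z))\cap U(b_i^\pm)\ne\emptyset\}$. Applying (3.5) to (T2), (T3) and (T4) gives
$$\bigcup_i\Omega_i^+=Q,\qquad\bigcup_{i\in I}\Omega_i^-=Q\ \text{ if }I\ne\emptyset\text{ spans no simplex},\qquad\Gamma_i\subset\Omega_i^+.$$

We also have $\Omega_i^+\cap\Omega_i^-=\emptyset$. For if $z$ belonged to both sets, (3.3) would give $D_i\subset T(a(z))$. The point $z'=z+i\eta e_1$ lies in $\delta\mathbb B$, and satisfies $a(z')=a(z)$ and $p(\tau_i,z'+\rho\mathbb B)\subset D_i$. This contradicts (3.5) for (T5).

It follows that, for each $z\in Q$, the set $\{i\mid z\in\Omega_i^+\}$ is nonempty and spans a simplex. Normalizing the vector
$$\Big(\big(\beta-\mathrm{dist}(b_i^+,T(a(z)))\big)_+\Big)_{i=1}^N$$
therefore defines a continuous map $\lambda:Q\to\Sigma$, with $\lambda_i>0$ on $\Gamma_i$.

On $\partial Q$, the vector $(\min\{\lambda_i,\gamma_i\})_i$ never vanishes. Its normalization is homotopic in $\Sigma$, along straight lines, to both $\gamma$ and $\lambda|_{\partial Q}$. Since $\lambda$ is defined on all of $Q$, the path $\gamma$ is null-homotopic.

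*Step 4: if $\gamma$ is null-homotopic, there is an admissible pair for which every feasible $(x,y)$ admits $b\in T(x)$ with $(x,y,b)\in\mathcal G$.*

The compact set $\partial Q+2\rho\mathbb B$ has diameter less than $\eta$, so $a$ is injective on it. On its image, the map $\gamma\circ\mathrm{pr}\circ a^{-1}$ is null-homotopic. It therefore extends to a continuous map $\lambda:X\to\Sigma$. Define
$$\theta_i^+=\min\{1,(2N\lambda_i-1)_+\},\qquad\theta_i^-=(1-2N\lambda_i)_+,$$
$$A(x,y)=\{a(\pi y)\},\qquad T(x)=\mathrm{co}\Big(\{c,u_1,\dots,u_n\}\cup\{c+\theta_i^\pm(x)(b_i^\pm-c)\mid1\le i\le N\}\Big).$$
This pair is admissible. We have $b_i^+\in T(x)$ if $\lambda_i(x)\ge1/N$, and $b_i^-\in T(x)$ if $\lambda_i(x)=0$. In particular, $T(x)$ contains a marked point of every $B_j$.

Let $(x,y)$ be feasible, so that $x=a(\pi y)$. If $\mathrm{dist}(y,D)\ge\rho$ for every test, choose $j$ with $y_j\le1/(n+1)$ and a marked point $b\in B_j\cap T(x)$.

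Otherwise $y$ is within $\rho$ of $D$ for some test $(D,\Theta)$, and we show that $T(x)$ meets $\Theta$.

- For (T1) and (T2), this is clear.
- For (T3), some $i\in I$ has $\lambda_i(x)=0$, because $\lambda(x)\in\Sigma$.
- For (T4), we have $\pi y\in\Gamma_i+2\rho\mathbb B$, so $\lambda_i(x)\ge1/3\ge1/N$.
- The case (T5) cannot occur. Since $\theta_i^+\theta_i^-=0$, the set $T(x)$ lies in $P_i^+$ or in $P_i^-$, and both have distance greater than $\rho$ from $D_i$.

*Step 5: the polynomial.* By (3.4), $\mathcal G$ and the complement of $\mathcal P$ are disjoint compact sets. Also $y\ne v$ on $\mathcal G$, since $O_j\cap B_j=\emptyset$. By the Weierstrass theorem, there is a rational polynomial $f$ for which $g_\gamma=f\cdot\sum_j(y_j-v_j)^2$ is nonnegative off $\mathcal P$ and at most $-1$ on $\mathcal G$. Such an $f$ is found by enumeration and Tarski's algorithm. Steps 3 and 4 give the two assertions about $V(g_\gamma)$.

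Finally, take $\Sigma$ from Theorem 2.2. The paths that are not null-homotopic form a set that is not recursively enumerable, and they are exactly the paths for which $g_\gamma$ is universally solvable. □

**Remark 3.1** Any condition on $g$ expressed by a first-order formula over the reals is decidable for rational polynomials. Quasiconvexity, diagonal quasiconvexity and monotonicity are examples. By Theorem 3.3, when $2\le k<n$, every recursively enumerable family of such sufficient conditions misses some universally solvable polynomial.

## 4 Applications to quasi-minimax inequalities

The number $V(g)$ is the largest $r$ for which the quasi-minimax inequality
$$\max_{(x,y)\text{ feasible}}\ \min_{v\in T(x)}g(x,y,v)\ge r$$
holds for every admissible pair. Theorems 3.1 and 3.3 settle its computability except when $k=1<n$. For that case we combine a connectedness argument, in the tradition of Browder [3], with finite automata.

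**Theorem 4.1** *Let $X=[0,1]$ and let $Y$ be a rational polytope. There is an algorithm that computes $V(g)$ to any prescribed precision for every rational polynomial $g$.*

*Proof* In this proof, distances are Euclidean and $d_H$ is the Hausdorff distance. Compute a common Lipschitz constant $M$ for $g$ in each of its three variables. Then $\psi(x,y,K)=\min_{v\in K}g(x,y,v)$ is $M$-Lipschitz in each of $x$, $y$ and $K$.

Fix a rational number $r$ and let $\eta$ be the reciprocal of a positive integer. Let $Y_\eta$ be a finite rational $\eta$-net of $Y$, and let $\mathcal K$ consist of the convex hulls of its nonempty subsets. Every nonempty compact convex subset of $Y$ is within $\eta$ of a member of $\mathcal K$.

Consider words $(\xi_1,K_1)\cdots(\xi_m,K_m)$ over the finite alphabet $(\eta\mathbb Z\cap[0,1])\times\mathcal K$. Call such a word *proper* if
$$\xi_1=0,\qquad\xi_m=1,\qquad0\le\xi_{i+1}-\xi_i\le\eta,\qquad d_H(K_i,K_{i+1})\le3\eta.$$
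Its *nodes* are the pairs $(i,y)$ with
$$y\in Y_\eta,\qquad\mathrm{dist}(y,K_i)\le4\eta,\qquad\psi(\xi_i,y,K_i)\ge r.$$
Two nodes are adjacent if their indices differ by at most $1$ and their points by at most $3\eta$. The word is *accepted* if a chain of adjacent nodes joins index $1$ to index $m$.

A finite automaton recognizes acceptance. After $i$ letters, it stores the partition of the nodes of index $i$ according to connectivity through indices at most $i$, and records which classes reach index $1$. Its transitions are computable by Tarski's algorithm. Properness is also recognized by a finite automaton. Hence we can decide whether all proper words are accepted. We prove two implications.

*(a) If $V(g)\ge r+6M\eta$, then all proper words are accepted.*

Given a proper word, put $x_i=(1-\eta)\xi_i+\eta(i-1)/(m-1)$. Set $T(x_i)=K_i$ and interpolate by Minkowski convex combinations. Consider the compact set
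$$G=\{(x,y)\mid y\in T(x),\ \psi(x,y,T(x))\ge V(g)\}.$$

Some component of $G$ meets both $\{x=0\}$ and $\{x=1\}$. Otherwise $G$ is the disjoint union of closed sets $G_0$ and $G_1$, where $G_0$ misses $\{x=1\}$ and $G_1$ misses $\{x=0\}$. Take a continuous $\alpha:X\times Y\to[0,1]$ equal to $1$ on $G_0$ and to $0$ on $G_1$. No point of $G$ is feasible for $(\{\alpha\},T)$, contrary to the definition of $V(g)$.

In this component, choose a chain of points from $x=0$ to $x=1$ whose steps are smaller than $\eta$ and than all $x_{i+1}-x_i$. Replace each point $(x,y)$ by $(i,y')$, where $i$ is the largest index with $x_i\le x$ and $y'\in Y_\eta$ is within $\eta$ of $y$. Since $|x-\xi_i|\le2\eta$ and $d_H(T(x),K_i)\le3\eta$, these pairs are nodes. They form an accepting chain.

*(b) If all proper words are accepted, then $V(g)\ge r-16M\eta$.*

Given $(A,T)$, choose $0=x_1<\dots<x_m=1$ with gaps at most $\eta$, such that $T$ oscillates by at most $\eta$ on each subinterval. Put $\xi_i=\eta\lfloor x_i/\eta\rfloor$, and choose $K_i\in\mathcal K$ within $\eta$ of $T(x_i)$. This word is proper.

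An accepting chain gives a polygonal path through points $(x_i,y)$ from $x=0$ to $x=1$. Replace each point $(x,y)$ of the path by $(x,\hat y)$, where $\hat y$ is the projection of $y$ onto $T(x)$. On a segment starting from the node $(i,y')$, we have
$$|x-\xi_i|\le2\eta,\qquad d_H(T(x),K_i)\le2\eta,\qquad\|\hat y-y'\|\le12\eta.$$
Thus $\psi(x,\hat y,T(x))\ge r-16M\eta$ along the new path.

The sets of path parameters where $x\le\max A(x,\hat y)$ and where $x\ge\min A(x,\hat y)$ are closed and nonempty, and they cover the parameter interval. They therefore intersect, and a common point is feasible. This proves (b).

Now let $r$ run through $\eta\mathbb Z$ in a sufficiently large bounded interval. By (a) and (b), the largest $r$ for which all proper words are accepted differs from $V(g)$ by at most $(16M+1)\eta$. □

**Corollary 4.1** *Let $X,Y$ be rational polytopes of dimensions $k,n\ge1$. There is an algorithm computing $V(g)$ to any prescribed precision for all rational polynomials $g$ if and only if $n\le k$ or $k=1$.*

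*Proof* If $n\le k$, then $V(g)=q_n(g)$ is computable by Tarski's algorithm. If $k=1$, use Theorem 4.1. In the remaining case, an approximation with error less than $1/2$ would contradict Theorem 3.3. □

**Remark 4.1** For $k=1<n$, Theorem 4.1 gives only approximations. We do not determine whether the exact inequality $V(g)\ge0$ is decidable in that case.

## 5 Applications to bilevel problems

Let $\varphi:X\times Y\to\mathbb R^m$ and $h:X\times Y\to\mathbb R$ be continuous. As in [12, Sect. 5], consider the problem

(BL) Minimize $h$ on $K$, where $K$ is the set of feasible $(x,y)$ such that $\varphi(x,v)-\varphi(x,y)\notin-\mathrm{int}\,\mathbb R^m_+$ for all $v\in T(x)$.

Thus $y$ must be weakly efficient for the lower-level problem. The set $K$ is the solution set of (QEP) for
$$g_\varphi(x,y,v)=\max_l\big(\varphi_l(x,v)-\varphi_l(x,y)\big).$$
It is compact, so (BL) has a solution exactly when $K\ne\emptyset$. With a single criterion, the dimensions play no role.

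**Theorem 5.1** *Let $m=1$. Then (BL) has a solution for every admissible pair if and only if $\varphi(x,\cdot)$ is quasiconvex for every $x$.*

*Proof* Each of the inequalities $q_1(g_\varphi)\ge0$ and $q_n(g_\varphi)\ge0$ is equivalent to this quasiconvexity. Since $q_k\le q_1$, the result follows from Theorem 3.1. □

With sufficiently many criteria, the undecidability of Theorem 3.3 reappears.

**Theorem 5.2** *Let $X,Y$ be rational polytopes with $2\le k<n$. There is an integer $m$ such that no algorithm decides, for a rational piecewise linear map $\varphi:X\times Y\to\mathbb R^m$, whether (BL) has a solution for every admissible pair.*

*Proof* Fix $\Sigma$ from Theorem 2.2, and use the notation of the proof of Theorem 3.3. Put
$$\mathcal P'=\{(x,y,v)\in\mathcal P\mid|x-a(\pi v)|>\varepsilon\}.$$
We first construct $\varphi$ with $\{g_\varphi<0\}=\mathcal P'$.

The set $\mathcal P'$ is built by finite unions and intersections from strict piecewise linear inequalities, each involving only $(x,y)$ or only $(x,v)$. By distributivity,
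$$\mathcal P'=\bigcup_{l=1}^L\{(x,y,v)\mid f_l(x,y)>0,\ f_l'(x,v)>0\},$$
where $f_l,f_l'\ge0$ are rational and piecewise linear. We can arrange that $f_l(x,y)>0$ only if $|x-a(\pi y)|<\varepsilon$, and that $f_l'(x,y)>0$ only if $|x-a(\pi y)|>\varepsilon$. In particular, no $f_l$ and $f'_{l'}$ are positive at the same point. The number of tests is bounded independently of $\gamma$, so we may take $L$ independent of $\gamma$.

Define $\varphi$, with $m=2^L$ components, by
$$\varphi_I=\sum_{l\notin I}f_l-\sum_{l\in I}f_l',\qquad I\subset\{1,\dots,L\}.$$
Suppose that $g_\varphi(x,y,v)<0$ or that $(x,y,v)\in\mathcal P'$. In both cases some $f_l(x,y)$ and some $f'_{l'}(x,v)$ are positive; in the first case, use $I=\emptyset$ and $I=\{1,\dots,L\}$. Hence all $f_l'(x,y)$ and all $f_l(x,v)$ vanish, and
$$-g_\varphi(x,y,v)=\min_I\Big(\sum_{l\notin I}f_l(x,y)+\sum_{l\in I}f_l'(x,v)\Big)=\sum_l\min\{f_l(x,y),f_l'(x,v)\}.$$
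This proves that $\{g_\varphi<0\}=\mathcal P'$.

Since $\mathcal P'\subset\mathcal P$, Step 3 shows that $g_\varphi$ is universally solvable when $\gamma$ is not null-homotopic.

Suppose that $\gamma$ is null-homotopic, and take the pair from Step 4. Let $(x,y)$ be feasible, and choose $b\in T(x)$ with $(x,y,b)\in\mathcal G$. By Lemma 3.1, $R\subset T(x)$. Put
$$\zeta=\mu\beta/\delta,\qquad v=(1-\zeta)b+\zeta c,\qquad v'=v+\rho Je_1.$$
Since $\rho/\zeta\le\delta/2$, both $v$ and $v'$ lie in $\mathrm{co}(\{b\}\cup R)\subset T(x)$. Their distances from $b$ are at most $\beta/2+2\rho<\beta$. By (3.4), both $(x,y,v)$ and $(x,y,v')$ lie in $\mathcal P$.

Finally, $|\pi v-\pi v'|=\rho$, so $|a(\pi v)-a(\pi v')|>2\varepsilon$. At least one of the two triples therefore lies in $\mathcal P'$. Hence $K=\emptyset$ for this pair, and Theorem 2.2 completes the proof. □

**Remark 5.1** The proof gives a very large value of $m$. We do not know whether two criteria suffice.
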